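# Best-response dynamics for patient players in zero-sum stochastic games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that learning an equilibrium of a finite two-player zero-sum stochastic game need only take time polylogarithmic in the horizon $1/(1-\delta)$. We define a continuous-time best-response dynamic in which one player revises slowly and cautiously, while the other's revisions are weighted by how often each state is visited. For stage payoffs in $[0,1]$, both strategies are $\epsilon$-optimal from time $C\log\frac{3}{1-\delta}\log\frac{3}{(1-\delta)\epsilon}$ onwards, whatever the initial strategies. The constant $C$, which may be very large, depends only on the numbers of states and actions, and irreducibility is not assumed. A bound of the same form holds for a variant in which continuation payoffs follow the signs of one-stage errors and no speed or revision rate exceeds 1. Under that speed limit one logarithmic factor is unavoidable. Finally, raising the discount factor in steps yields estimates that approach the asymptotic value at rate $e^{-c\sqrt t}$, with constants depending on the game.

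*JEL classification:* C73

*Keywords:* Stochastic games; Best-response dynamics; Patient players; Rate of convergence

## 1. Introduction

A learning process supports an equilibrium prediction only if it converges in a reasonable time. For zero-sum normal-form games the best-response dynamic passes this test: the duality gap falls like $e^{-t}$ (Harris, 1998; Hofbauer and Sorin, 2006). Leslie, Perkins and Xu (2020) extend the dynamic to zero-sum stochastic games. Their players best respond in auxiliary one-shot games built from slowly adjusting continuation payoffs, and play converges for every discount factor $\delta<1$.

For patient players, however, this convergence is very slow. Section 6 gives a three-state game in which that dynamic moves towards the wrong action until time $2^{1/(1-\delta)}$. If continuation payoffs adjust as quickly as strategies, the delay is still proportional to the horizon $1/(1-\delta)$. One might instead give the players the true continuation payoffs of the current profile. That is the dynamic of Perkins (2013), whose convergence result requires impatience.

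We ask whether learning must take as long as the horizon, and show that it need not. In the dynamic of Section 3, Player 2 moves towards a best reply, with the step in each state weighted by the frequency of visits. Player 1 moves more slowly, by a factor logarithmic in the horizon. She is also cautious: she considers only mixed actions that at most double each current probability, up to a small allowance. The duality gap then falls exponentially, at a rate of order $1/\log\frac1{1-\delta}$. The constants depend on the numbers of states and actions, and we do not claim that this dependence is polynomial. They do not depend on the transition probabilities or on the stage payoffs, which we normalise to $[0,1]$.

In Section 4 the players no longer solve Bellman equations. Each continuation payoff rises or falls according to the sign of its one-stage error. No strategy is revised at a rate above 1 and no continuation payoff moves at a speed above 1, so the improvement is not due to a faster clock.

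In Section 5 we let $\delta$ increase to 1 in steps. With one schedule, the continuation payoffs recorded at the steps approach the asymptotic value at rate $e^{-c\sqrt t}$. With another, the current continuation payoffs do so at all times, at rate $(\log t)^5/t$. Here the constants depend on the game.

Earlier work and the limits of our results are discussed in Section 6. Full proofs are in the appendices.

## 2. The game models

### 2.1. Zero-sum stochastic games

A game $\Gamma$ has a set $S$ of $n$ states. In state $s$, Player 1 chooses an action $i$ and Player 2 an action $j$, each from a set of at most $m$ actions. Player 2 pays Player 1 the amount $r_s(i,j)\in[0,1]$, and the next state is drawn from the row vector $P_s(i,j)=(P_{s,s'}(i,j))_{s'\in S}$. The discount factor is $\delta\in(0,1)$. We put
$$\lambda:=1-\delta,\qquad N:=nm .$$
Functions of $(i,j)$ are extended bilinearly to arbitrary real vectors. For $h\in\mathbb R^S$ we write $\bar h:=\sum_s h_s$.

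Let $x=(x_s)$ and $y=(y_s)$ be stationary strategies of Players 1 and 2. Let $r(x,y)$ be the vector with entries $r_s(x_s,y_s)$ and $P(x,y)$ the matrix with rows $P_s(x_s,y_s)$. The vector of discounted payoffs is
$$U(x,y):=\lambda\,G(x,y)\,r(x,y),\qquad G(x,y):=(I-\delta P(x,y))^{-1}.$$
Shapley (1953) shows that the game has a value vector $\mathrm{Val}$, and that both players have stationary strategies that are optimal from every state.

Against a stationary strategy, some stationary reply is optimal from all states at once. The *guarantee* of $x$ is the vector $g(x)$ with $g_s(x):=\min_yU_s(x,y)$. The *duality gap* is
$$w(x,y):=\max_{x'}\bar U(x',y)-\bar g(x)\in[0,n].$$
If $w(x,y)\le\epsilon$, then both strategies are $\epsilon$-optimal from every state, and $U(x,y)$ and $g(x)$ are within $\epsilon$ of $\mathrm{Val}$.

### 2.2. Auxiliary games and visits

Given continuation payoffs $u\in\mathbb R^S$, the *auxiliary game* in state $s$ has payoff
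$$f_{s,u}(i,j):=\lambda r_s(i,j)+\delta P_s(i,j)u .$$
Let $br_{s,u}(x_s)$ be the set of mixed actions of Player 2 that minimise $f_{s,u}(x_s,\cdot)$. A strategy $b$ satisfies $U(x,b)=g(x)$ if and only if $b_s\in br_{s,g(x)}(x_s)$ for all $s$. We then call $b$ a *best reply* to $x$.

Start one play in each state, and stop each play with probability $\lambda$ after every stage. The expected numbers of visits to the states form the row vector $\nu(x,y):=\mathbf 1^\top G(x,y)$. Thus $\nu_s\ge1$ and $\sum_s\nu_s=n/\lambda$. For every $u\in\mathbb R^S$, the vector $\sigma_s:=f_{s,u}(x_s,y_s)-u_s$ satisfies
$$U(x,y)-u=G(x,y)\sigma,\qquad \bar U(x,y)-\bar u=\nu(x,y)\sigma. \tag{2.1}$$

The *flow* of $(x,y)$ is the array $Y_{sj}:=\nu_s(x,y)y_{sj}$. For fixed $x$, the flows are exactly the nonnegative solutions of
$$\sum_jY_{s'j}=1+\delta\sum_{s,j}Y_{sj}P_{s,s'}(x_s,j)\qquad\forall s'\in S;$$
see Puterman (1994, Section 6.9). They form a polytope on which $\bar U$ is linear, and $y_s$ is recovered by normalising $Y_s$.

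### 2.3. Cautious best responses

A mixed action $a_s$ of Player 1 is *admissible* at $x_s$ if $a_{si}\le2x_{si}+\lambda$ for all $i$. We then also call the direction $\xi_s:=a_s-x_s$ admissible. Equivalently,
$$\sum_i\xi_{si}=0,\qquad -x_{si}\le\xi_{si}\le x_{si}+\lambda\quad\forall i. \tag{2.2}$$
The set of *cautious best responses*, $cbr_{s,u}(x_s,y_s)$, consists of the admissible $a_s$ that maximise $f_{s,u}(a_s,y_s)$. To find one, Player 1 ranks her actions against $y_s$ and fills them to their caps, starting from the best. The allowance $\lambda$ lets unused actions enter.

## 3. The cautious best-response dynamic

Fix a rate $\kappa$ with
$$0<\kappa\le\kappa^*:=\frac1{250N^2\log(3n/\lambda)} .$$
The *cautious best-response dynamic* is, for every state $s$,
$$\begin{cases}\dot x_s=\kappa\,(a_s-x_s), & a_s\in cbr_{s,U(x,y)}(x_s,y_s), & \text{(a)}\\[1mm] \dot y_s=\dfrac{\nu_s(x,b)}{\nu_s(x,y)}\,(b_s-y_s), & b_s\in br_{s,g(x)}(x_s). & \text{(b)}\end{cases} \tag{3.1}$$

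The weight in (3.1)(b) comes from aggregation. Let $Y$ and $Z$ be the flows of $(x,y)$ and $(x,b)$. If a fraction $\theta$ of a population of Players 2 switches to $b$, the aggregate flow is $(1-\theta)Y+\theta Z$. Normalising it in state $s$ and differentiating at $\theta=0$ gives (3.1)(b). Hence, with $x$ held fixed, (3.1)(b) says that $\dot Y=Z-Y$.

A solution is an absolutely continuous path that satisfies (3.1) almost everywhere for measurable $a(t)$ and $b(t)$. The right-hand side of (3.1)(b) is linear in $Z$, and the flows of best replies form a face of the flow polytope. So (3.1) is a bounded, upper semicontinuous differential inclusion with compact convex values that do not point out of the strategy space. Solutions therefore exist from every initial profile (Aubin and Cellina, 1984).

**Theorem 3.1.** *There are constants $c\in(0,1]$ and $C$, depending only on $n$ and $m$, such that the following holds for every game $\Gamma$ as in Section 2.1, every $\kappa\in(0,\kappa^*]$ and every solution of (3.1).*

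*(i) For all $t\ge0$,*
$$w(x(t),y(t))\le\frac{20n^3}{\kappa\lambda^5}\,e^{-c\kappa t}.$$

*(ii) If $\kappa=\kappa^*$ and $\epsilon\in(0,1]$, then $w(x(t),y(t))\le\epsilon$ for all*
$$t\ge C\log\frac3{1-\delta}\,\log\frac3{(1-\delta)\epsilon}.$$

**Sketch proof.** With $u=U(x,y)$ and $a_s\in cbr_{s,u}(x_s,y_s)$, put $p_s:=f_{s,u}(a_s,y_s)-u_s\ge0$. Define
$$R:=\sum_s\nu_s(x,y)p_s,\qquad Q:=\bar U(x,y)-\bar g(x),\qquad E:=Q+\kappa R. \tag{3.2}$$
Thus $R$ is Player 1's first-order gain from a cautious step, $Q$ is Player 2's regret, and we call $E$ the *energy*.

The first step is to show that $\bar U$, corrected by about twice the energy, rises at speed at least $E/4$. As in normal-form games, the direct effects of the players on each other cancel in $\dot E$. Effects through continuation payoffs remain, and the usual estimate multiplies them by the horizon. We bound them by a multiple of $N$ times the energy and the relative speed of the flows. The reason is that a supermartingale taking few values has small expected total variation, however long it runs.

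The second step deals with plateaux, where the energy is tiny although play is far from equilibrium. For each payoff level $z$, choose a profile that makes $R+Q+|\bar U-z|$ least. These profiles form a semi-algebraic curve, so the number of its monotone pieces is bounded in terms of $n$ and $m$. The time needed to cross all levels is at most a multiple of $1/\kappa$ times the length of this curve in logarithmic coordinates. Truncated at the required accuracy, that length is logarithmic in $1/(\lambda\epsilon)$.

The full proof is in Appendices A, B and C. □

One logarithm is unavoidable. In the Big Match, Player 1's action $T$ absorbs the game with payoff 1 against the left column and 0 against the right. Her action $B$ continues the game, with stage payoffs 0 and 1 respectively. The value is $1/2$. If she plays $T$ with probability $q$, the right column holds her to at most $\lambda/q$. Under any dynamic that revises her strategy at rate at most $\kappa$, starting from $q=1$, we have $q(t)\ge e^{-\kappa t}$. So she cannot guarantee $1/4$ before time $\kappa^{-1}\log\frac1{4\lambda}$.

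## 4. Myopic players

In (3.1) the players know $U(x,y)$ and $g(x)$, and the weight in (3.1)(b) can briefly be large. We now remove both features. Define
$$\rho:=\sum_{s,j}\frac{Z_{sj}}{1+Y_{sj}},\qquad\gamma:=\frac1{1+6n\rho}, \tag{4.1}$$
where $Y$ and $Z$ are again the flows of $(x,y)$ and $(x,b)$. The factor $\gamma$ slows all revision when $b$ would make much heavier use of some action than current play does.

The players keep continuation payoffs $u^1$ and $u^2$, with arbitrary initial values in $[0,1]^S$. They choose $a_s\in cbr_{s,u^1}(x_s,y_s)$ and $b_s\in br_{s,u^2}(x_s)$. With $\mathrm{Sign}(0):=[-1,1]$, the *myopic dynamic* is
$$\begin{cases}\dot x_s=\gamma\kappa\,(a_s-x_s),\qquad \dot y_s=\gamma\,\dfrac{\nu_s(x,b)}{\nu_s(x,y)}\,(b_s-y_s), & \text{(a)}\\[2mm] \dot u^1_s\in\mathrm{Sign}\big(f_{s,u^1}(x_s,y_s)-u^1_s\big), & \text{(b)}\\[1mm] \dot u^2_s\in\mathrm{Sign}\big(f_{s,u^2}(x_s,b_s)-u^2_s\big). & \text{(c)}\end{cases} \tag{4.2}$$
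Choices and continuation payoffs now depend on one-stage comparisons only. The revision rates still depend on the frequencies of visits. Since $1+Y_{sj}\le2\nu_s(x,y)$, Player 2's rate in each state is at most $2\rho\gamma<1$.

**Theorem 4.1.** *Let $\Gamma$, $\kappa$ and $c$ be as in Theorem 3.1. The dynamic (4.2) has a solution from every initial condition, and every solution satisfies*
$$w(x(t),y(t))\le\frac{60n^3}{\kappa\lambda^5}\exp\Big(-\frac{c\kappa t}{13N^2}\Big).$$
*For $t\ge8$ the same expression bounds the distances of $u^1(t)$ and $u^2(t)$ from $\mathrm{Val}$. In particular, Theorem 3.1(ii) holds for (4.2), with another constant depending only on $n$ and $m$.*

The proof is in Appendix D. An error of order 1 in the continuation payoffs may produce a one-stage error of order only $\lambda$. A rule that responds in proportion to the one-stage error is then slow, but the sign rule is not.

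## 5. A δ-converging dynamic

As $\delta\to1$, the value converges to the asymptotic value $\mathrm{Val}^*$. More precisely, there are constants $K_0$ and $M\ge1$, depending on the game, such that
$$\|\mathrm{Val}-\mathrm{Val}^*\|_\infty\le K_0\lambda^{1/M} \tag{5.1}$$
(Bewley and Kohlberg, 1976). The limit is also the value for limit average payoffs (Mertens and Neyman, 1981). The δ-converging dynamic of Leslie et al. (2020) takes $\lambda$ proportional to $1/\log t$. Theorem 3.1 allows a much faster schedule.

Fix a decreasing sequence $\lambda_k\to0$ in $(0,1)$ and put $t_0=0$. In epoch $k\ge1$, the players follow (3.1) with $\lambda=\lambda_k$ and the corresponding rate $\kappa^*$, starting from the strategies they have reached. Write $u(t):=U(x(t),y(t))$, computed with the current discount factor. The epoch ends at the first time $t_k\ge t_{k-1}+1$ at which
$$\max_if_{s,u}(i,y_s)-\min_jf_{s,u}(x_s,j)\le\lambda_k^2\qquad\forall s\in S. \tag{5.2}$$
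Let $\hat u(t)$ be the final value of $u$ in the last completed epoch, with $\hat u=0$ during the first epoch. None of the constants $c$, $C$, $K_0$ and $M$ is needed to run this process.

**Theorem 5.1.** *For every finite two-player zero-sum stochastic game with stage payoffs in $[0,1]$, there are constants $K,c'>0$ such that the following holds along every trajectory.*

*(i) If $\lambda_k=\exp(-2^k)$, then $\|\hat u(t)-\mathrm{Val}^*\|_\infty\le Ke^{-c'\sqrt t}$ for all $t\ge0$.*

*(ii) If $\lambda_k=\exp(-\log^2(k+1))$, then $\|u(t)-\mathrm{Val}^*\|_\infty\le K(\log t)^5/t$ for all $t\ge2$.*

The proof is in Appendix E. The powers of $t$ and $\log t$ are the same for all games, although $M$ is not.

## 6. Discussion

We first explain why proportional adjustment of continuation payoffs is slow. Suppose that $\dot u_s=\alpha(t)(f_{s,u}(x_s,y_s)-u_s)$. Let Player 1 choose, in a state with stage payoff 0, between two absorbing states that pay 1 and 0. Let their initial continuation payoffs be 0 and 1. Both errors then equal $\exp(-\lambda\int\alpha)$, so she prefers the wrong action until $\int\alpha=(\log2)/\lambda$. If $\alpha\le1$, this takes time at least $(\log2)/\lambda$. Leslie et al. (2020) use $\alpha=1/t$ from time 1, so it takes until $t=2^{1/\lambda}$. The error in this example is $t^{-\lambda}$, which also shows that the rate $t^{-1}$ in their Theorem 3.1(ii) cannot hold as stated. The example does not affect their convergence result.

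Later work has extended their approach in several directions. Sayin et al. (2022) treat discrete-time play with private continuation payoffs. Baudin and Laraki (2022) allow other adjustment rates and games with identical interests. Donmez et al. (2026) study payoff-based learning. The finite-time bounds of Daskalakis et al. (2020) and Chen et al. (2023) grow at least polynomially with the horizon, although they concern the harder setting of sampled play in discrete time. We know of no earlier best-response dynamic with bounded revision rates whose learning time is polylogarithmic in the horizon in every finite zero-sum stochastic game.

Several of our ingredients come from elsewhere.

- The cancellation in $\dot E$ is that of Harris (1998) and Hofbauer and Sorin (2006).
- Unequal learning rates are used by Leslie and Collins (2003) and Daskalakis et al. (2020). Improving one strategy against a best-replying opponent goes back to Hoffman and Karp (1966).
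- Player 1's continuation payoffs are those of Perkins (2013). Small steps towards a greedy policy, and the use of (2.1) to analyse them, follow Kakade and Langford (2002).
- The weight in (3.1)(b) is the counterpart of the realisation weight of Heinrich et al. (2015).
- Lemma A.1 is a form of the upcrossing inequality. It is close to the continuity of values under relative changes in transition probabilities (Solan, 2003).
- Comparing a trajectory with a curve of least slope is the method of Kurdyka (1998) and D'Acunto and Kurdyka (2006) for gradient flows.

What we add is the dynamic itself, a Lyapunov function that requires only a logarithmic separation of rates, and the use of the least-slope curve in logarithmic coordinates to bound the learning time.

Our results concern learning and do not improve on known algorithms. The value can now be approximated in polynomial time: see Fearnley (2026) for contraction maps, and Asadi and Ibsen-Jensen (2026) for limit average payoffs. Those methods are centralised searches, whereas (3.1) has no memory beyond the current strategies. Like the rate $e^{-t}$ in normal-form games, our rates rely on continuous time, since best responses and signs may switch arbitrarily often.

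Three limitations remain. The general bounds available for the constant $J$ in Lemma C.2 are exponential in the size of the game. For fixed $\epsilon$, one logarithmic factor separates Theorem 4.1 from the lower bound for dynamics with unit revision rates. Finally, Theorem 5.1 concerns the limit average value, and we do not claim that the strategies become optimal for limit average payoffs.

## Appendix A. Estimates that do not depend on the horizon

Fix a profile $(x,y)$. Write $P$, $G$, $\nu$ and $Y$ for its transition matrix, fundamental matrix, visits and flow. Put $u:=U(x,y)$ and $\|\sigma\|_\nu:=\sum_s\nu_s|\sigma_s|$. For $h\in\mathbb R^S$ define
$$\mathrm{osc}_s(i,j;h):=\lambda|h_s|+\delta\sum_{s'}P_{s,s'}(i,j)\,|h_{s'}-h_s| .$$
This is a seminorm in $h$, and
$$|\delta P_s(x_s,j)h-h_s|\le\mathrm{osc}_s(x_s,j;h). \tag{A.1}$$
If $\xi_s$ is admissible, its entries sum to zero, so we may subtract $h_s$ from every entry of $h$ in $P_s(\xi_s,j)h$. Since $|\xi_{si}|\le x_{si}+\lambda$, this gives
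$$|\delta P_s(\xi_s,j)h|\le\mathrm{osc}_s(x_s,j;h)+\lambda m\|h\|_1. \tag{A.2}$$

**Lemma A.1.** *If $h=G\sigma$, then $\|h\|_1\le\|\sigma\|_\nu$, and $\nu_s\,\mathrm{osc}_s(x_s,y_s;h)\le2\|\sigma\|_\nu$ for every $s$.*

**Proof.** By splitting $\sigma$ into its positive and negative parts, we may assume that $\sigma\ge0$. Then $h\ge0$, $h\ge\delta Ph$ and $\bar h=\nu\sigma$. The last identity gives the first claim.

Fix $s$ and let $k_{s'}:=\min\{h_{s'},h_s\}$. Every entry of $\delta Pk$ is at most the corresponding entry of $h$, and at most $h_s$. Hence $\tau:=k-\delta Pk\ge0$, and
$$\nu_s\tau_s\le\nu\tau=\bar k\le\bar h=\|\sigma\|_\nu .$$
Moreover $\tau_s=\lambda h_s+\delta\sum_{s'}P_{s,s'}(h_s-h_{s'})^+$. The remaining part of $\mathrm{osc}_s(x_s,y_s;h)$ is
$$\delta\sum_{s'}P_{s,s'}(h_{s'}-h_s)^+=\tau_s-\sigma_s\le\tau_s .$$
So $\mathrm{osc}_s(x_s,y_s;h)\le2\tau_s$. □

**Lemma A.2.** *Let $\xi$ be admissible in every state, and put $e:=u-g(x)$.*

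*(a) For every $\sigma$, $\ \sum_s\nu_s|\delta P_s(\xi_s,y_s)G\sigma|\le3N\|\sigma\|_\nu$.*

*(b) $\sum_s\nu_s|f_{s,u}(\xi_s,y_s)|\le4N^2$.*

*(c) $Y_{sj}\,\mathrm{osc}_s(x_s,j;e)\le2Q$ for all $s$ and $j$. For any flow $Z$, with $\rho$ as in (4.1),*
$$\sum_{s,j}Z_{sj}\,\mathrm{osc}_s(x_s,j;e)\le3\rho Q .$$

**Proof.** (a) By (A.2), Lemma A.1 and $\sum_s\nu_s=n/\lambda$, the sum is at most $(2n+nm)\|\sigma\|_\nu$.

(b) We have $|r_s(\xi_s,y_s)|\le1$, and $u=G\sigma$ with $\sigma=\lambda r(x,y)$, so that $\|\sigma\|_\nu\le n$. By (a), the sum is at most $n+3Nn$.

(c) By (2.1), $e=G\sigma$ with $\sigma_s=f_{s,g(x)}(x_s,y_s)-g_s(x)\ge0$, and $\|\sigma\|_\nu=\|e\|_1=Q$. Lemma A.1 gives the first bound. Since $e\ge0$, we also have $\mathrm{osc}_s(x_s,j;e)\le\|e\|_\infty\le Q$. Adding the two bounds gives $\mathrm{osc}_s(x_s,j;e)\le3Q/(1+Y_{sj})$. □

## Appendix B. A Lyapunov function

Fix a solution of (3.1). Put $\xi:=a-x$ and $g:=g(x)$, and let $Z$ be the flow of $(x,b)$. Note that $p_s=f_{s,u}(\xi_s,y_s)$. The functions that we differentiate are Lipschitz in time, and all statements about derivatives hold almost everywhere.

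For a vector $q$ indexed by Player 1's actions in state $s$, let $\pi(x_s,q)$ be the maximum of $q\cdot\xi_s$ subject to (2.2). Linear programming duality gives
$$\pi(x_s,q)=\min_{\mu\in\mathbb R}\sum_i\big[(x_{si}+\lambda)(q_i-\mu)^++x_{si}(\mu-q_i)^+\big]. \tag{B.1}$$
A minimiser lies between the smallest and largest entries of $q$, so $\pi$ is locally Lipschitz. With $q_{si}:=f_{s,u}(i,Y_s)$ we have $\nu_sp_s=\pi(x_s,q_s)$, and $\xi_s$ attains the maximum.

**Lemma B.1.** $\frac{d}{dt}(\nu_sp_s)\le\dot q_s\cdot\xi_s+\kappa\,\nu_sp_s$.

**Proof.** We drop the index $s$. Let $t'<t$, and let $\mu'$ be a minimiser in (B.1) at time $t'$, chosen in the range just described. The direction $\xi(t)$ is admissible at $x(t)$ and optimal for $q(t)$, so
$$\pi(x(t),q(t))-\pi(x(t),q(t'))\le(q(t)-q(t'))\cdot\xi(t).$$
By (B.1),
$$\pi(x(t),q(t'))-\pi(x(t'),q(t'))\le\sum_i(x_i(t)-x_i(t'))\,|q_i(t')-\mu'| .$$
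Add these inequalities, divide by $t-t'$, and let $t'\uparrow t$ along a sequence on which $\mu'$ converges. Its limit $\mu$ is a minimiser at time $t$, and
$$\dot\pi\le\dot q\cdot\xi+\kappa\sum_i\xi_i|q_i-\mu| .$$
By complementary slackness, $\xi_i\le0$ whenever $q_i<\mu$. The last sum is therefore at most $\sum_i(x_i+\lambda)(q_i-\mu)^+\le\pi$. □

**Lemma B.2.** *Let $\Phi:=\sum_{s,j}\log(1+Y_{sj})$, so that $0\le\Phi\le N\log(3n/\lambda)$. Then*
$$\tfrac d{dt}\bar u=\kappa R-Q,\qquad \dot E\le-Q+\kappa N(12\rho+7)E,\qquad\rho\le\dot\Phi+2N. \tag{B.2}$$

**Proof.** *Payoffs.* Differentiating $u_s=f_{s,u}(x_s,y_s)$ gives
$$\dot u=G(\kappa p+\sigma),\qquad\text{where}\quad\nu_s\sigma_s:=\nu_s(x,b)\big(f_{s,u}(x_s,b_s)-u_s\big). \tag{B.3}$$
By (2.1) applied to $(x,b)$, we have $\nu\sigma=\bar g-\bar u=-Q$. This proves the first claim.

Since $f_{s,g}(x_s,b_s)=g_s$, we also have $f_{s,u}(x_s,b_s)-u_s=\delta P_s(x_s,b_s)e-e_s$. By (A.1) and Lemma A.2(c),
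$$\|\sigma\|_\nu\le3\rho Q. \tag{B.4}$$

*The guarantee.* The function $t'\mapsto\bar U(x(t'),b(t))-\bar g(x(t'))$ is nonnegative and vanishes at $t'=t$, so its derivative there is zero. Hence $\frac d{dt}\bar g=\kappa H$, where $H:=\sum_sf_{s,g}(\xi_s,Z_s)$. It follows that
$$\dot Q=\kappa R-Q-\kappa H. \tag{B.5}$$

*Flows.* The derivative of $\nu$ with respect to $x$ in the direction $\xi$ is $\nu^\xi:=\delta\nu P(\xi,y)G$. Lemma A.2(a), applied to unit vectors, gives $|\nu^\xi_s|\le3N\nu_s$. The motion of $y$ contributes $Z-Y$ to $\dot Y$, as shown in Section 3. So
$$\dot Y_s=Z_s-Y_s+\kappa\nu^\xi_sy_s. \tag{B.6}$$
Therefore $\dot\Phi\ge\rho-N(1+3N\kappa)\ge\rho-2N$, which is the third claim.

*Energy.* Sum Lemma B.1 over the states, and substitute (B.3)) and (B.6):
$$\begin{aligned}\dot R&\le\kappa R+\sum_sf_{s,u}(\xi_s,\dot Y_s)+\delta\nu P(\xi,y)\dot u\\&=\kappa R+H+\sum_s\delta P_s(\xi_s,Z_s)e-R+2\kappa\nu^\xi p+\nu^\xi\sigma .\end{aligned}$$
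Here $|\nu^\xi p|\le3NR$, and $|\nu^\xi\sigma|\le9N\rho Q$ by (B.4). By (A.2), Lemma A.2(c) and $\sum_{s,j}Z_{sj}=n/\lambda$, the sum involving $e$ is at most $(3\rho+N)Q$. Thus
$$\dot R\le H-R+7N\kappa R+N(12\rho+1)Q .$$Multiply by $\kappa$ and add (B.5). The terms $\pm\kappa H$ and $\pm\kappa R$ cancel, and the second claim follows. □

The ratio $\rho$ can be as large as the horizon. The last inequality in (B.2) shows that its time integral is nevertheless small. We use this by defining
$$\omega:=e^{-12\kappa N\Phi},\qquad L:=\overline{\mathrm{Val}}-\bar u+2\omega E .$$

**Lemma B.3.** *We have $\dot L\le-E/4$, and*
$$(\overline{\mathrm{Val}}-\bar g)+\tfrac12E\le L\le(\overline{\mathrm{Val}}-\bar g)+2E. \tag{B.7}$$

**Proof.** Since $\kappa\le\kappa^*$, we have $3/4\le\omega\le1$ and $\kappa N^2\le1/250$. The identity $\bar u=\bar g+Q$ gives (B.7). By Lemma B.2,
$$\tfrac d{dt}(\omega E)\le\omega\big(-Q+\kappa N(24N+7)E\big)\le-\tfrac34Q+31\kappa N^2E .$$
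Consequently,
$$\dot L\le-\kappa R+Q-\tfrac32Q+62\kappa N^2E\le-\tfrac12E+\tfrac14E. \qquad\square$$

## Appendix C. Proof of Theorem 3.1

For a profile $(x,y)$ with $u=U(x,y)$, put
$$A_{si}:=f_{s,u}(i,y_s)-u_s,\qquad B_{sj}:=f_{s,u}(x_s,j)-u_s .$$
These numbers lie in $[-1,1]$. Along any differentiable curve of profiles, (2.1) gives
$$d\bar U=\sum_{s,i}\nu_sA_{si}\,dx_{si}+\sum_{s,j}\nu_sB_{sj}\,dy_{sj}. \tag{C.1}$$

**Lemma C.1.** *At every profile,*
$$\nu_sx_{si}|A_{si}|\le R,\qquad\nu_sy_{sj}|B_{sj}|\le3Q,\qquad\max_{x'}\bar U(x',y)-\bar u\le nR/\lambda^2 .$$

**Proof.** Let $I_+:=\{i:A_{si}>0\}$ and $\theta:=\sum_{i\in I_+}x_{si}$. The direction $\xi_{si}:=x_{si}(\mathbb 1_{I_+}(i)-\theta)$ is admissible. Since $\sum_ix_{si}A_{si}=0$, it shows that
$$p_s\ge\sum_ix_{si}A_{si}^+=\sum_ix_{si}A_{si}^- ,$$
which gives the first bound.

Next,
$$B_{sj}=[f_{s,g}(x_s,j)-g_s]+[\delta P_s(x_s,j)e-e_s].$$
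The first bracket is nonnegative, and its $Y$-weighted sum is $Q$ by (2.1). After multiplication by $Y_{sj}$, the second is at most $2Q$ in absolute value, by (A.1) and Lemma A.2(c). This gives the second bound.

Finally, $\lambda(x'_s-x_s)$ is admissible for every $x'$. So $f_{s,u}(x'_s,y_s)-u_s\le p_s/\lambda\le R/\lambda$. Applying (2.1) to $(x',y)$ gives the third bound. □

The functions $R$ and $Q$ are continuous on the compact set of profiles. For $z\in[-4n,n]$, define
$$\varphi(z):=\min_{x,y}\big\{R(x,y)+Q(x,y)+|z-\bar U(x,y)|\big\}.$$
This function is 1-Lipschitz. The third bound of Lemma C.1 implies that
$$\varphi(z)\ge\frac{\lambda^2}n\,(\overline{\mathrm{Val}}-z). \tag{C.2}$$
By itself, (C.2) would give a learning time polynomial in the horizon. The next lemma shows that $\varphi$ is seldom that small.

**Lemma C.2.** *There is an integer $J\ge1$, depending only on $n$ and $m$, such that for all $\eta>0$,*
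$$\int_{-4n}^n\frac{dz}{\varphi(z)+\eta}\le5NJ\log\Big(1+\frac{5n}{\lambda\eta}\Big).$$

**Proof.** We use two standard facts (van den Dries, 1998, Chapters 3, 6 and 7). First, a semi-algebraic correspondence with nonempty values has a semi-algebraic selection. Second, let $F(\theta,z)$ be a real semi-algebraic function of a parameter vector $\theta$ and a real variable $z$. Then the domain of $F(\theta,\cdot)$ splits into points and open intervals, on each of which this function is continuously differentiable, monotone and of constant sign. The number of pieces is bounded independently of $\theta$.

Fix the sizes of the action sets, for which there are finitely many possibilities. Take the stage payoffs, the transition probabilities and $\lambda$ as the parameter. Then $\bar U$ is a rational function of the parameter and the profile. By the Tarski–Seidenberg theorem, $R$, $Q$ and the set of minimisers defining $\varphi$ are semi-algebraic.

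Select a minimiser $(x(z),y(z))$ that is semi-algebraic jointly in $z$ and the parameter, and put $d(z):=z-\bar U(x(z),y(z))$. Apart from finitely many points, $[-4n,n]$ is the union of at most $J=J(n,m)$ open intervals with the following properties. On each, $d$ and all coordinates of $x$ and $y$ are continuously differentiable and monotone, and $d$ has constant sign.

On such an interval, with primes denoting derivatives in $z$, (C.1) gives
$$1=d'+\sum_{s,i}\nu_sA_{si}x'_{si}+\sum_{s,j}\nu_sB_{sj}y'_{sj}.$$
Put $\zeta:=\lambda\eta/n$, so that $\nu_s\zeta\le\eta$. Along the curve, $R$, $Q$ and $|d|$ are at most $\varphi$. By Lemma C.1,
$$\nu_s|A_{si}|(x_{si}+\zeta)\le\varphi+\eta,\qquad\nu_s|B_{sj}|(y_{sj}+\zeta)\le3(\varphi+\eta).$$
Dividing the preceding identity by $\varphi+\eta$ yields
$$\frac1{\varphi+\eta}\le\frac{|d'|}{|d|+\eta}+\sum_{s,i}\frac{|x'_{si}|}{x_{si}+\zeta}+3\sum_{s,j}\frac{|y'_{sj}|}{y_{sj}+\zeta}.$$
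By monotonicity and $|d|\le5n$, the integral of the right-hand side over the interval is at most $\log(1+5n/\eta)+4N\log(1+1/\zeta)$. Summing over the intervals proves the lemma. □

**Proof of Theorem 3.1.** Along a solution of (3.1), put
$$z(t):=\overline{\mathrm{Val}}-L(t)=\bar u-2\omega E .$$
Lemma A.2(b) gives $\kappa R\le1$, so $E\le2n$ and $z(t)\in[-4n,n]$. Using the current profile in the definition of $\varphi$ gives $\varphi(z(t))\le R+Q+2E\le3E/\kappa$. Hence, by Lemma B.3,
$$\dot z\ge\kappa\,\varphi(z)/12 .$$

Fix $T>0$, suppose that $L(T)>0$, and let $\eta:=\lambda^2L(T)/n$. Since $L$ is nonincreasing, (C.2) gives $\varphi(z(t))\ge\eta$ on $[0,T]$. So $\dot z\ge\kappa(\varphi(z)+\eta)/24$ there. By Lemma C.2,
$$\frac{\kappa T}{24}\le\int_{z(0)}^{z(T)}\frac{dz}{\varphi(z)+\eta}\le5NJ\log\Big(1+\frac{5n^2}{\lambda^3L(T)}\Big).$$
With $c:=1/(120NJ)$, this reads
$$L(T)\le\frac{5n^2\lambda^{-3}}{e^{c\kappa T}-1},$$
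which is also true if $L(T)=0$. By Lemma C.1 and (B.7),
$$w\le Q+\frac{nR}{\lambda^2}\le\frac{nE}{\kappa\lambda^2}\le\frac{2nL}{\kappa\lambda^2}.$$
These two bounds give (i) when $e^{c\kappa T}\ge2$. Otherwise (i) follows from $w\le n$. Part (ii) follows by substituting $\kappa=\kappa^*$. □

## Appendix D. Proof of Theorem 4.1

**Lemma D.1.** *For each $t$, let $T_t$ be a $\delta$-contraction of $\mathbb R^S$ in the maximum norm, with fixed point $h(t)$. Suppose that $h$ is Lipschitz with $\|\dot h\|_\infty\le1/2$, and that $\dot v_s\in\mathrm{Sign}((T_tv)_s-v_s)$ for all $s$. Then $\|v-h\|_\infty$ decreases at speed at least $1/2$ whenever it is positive.*

**Proof.** If $v_s-h_s=\|v-h\|_\infty>0$, then $(T_tv)_s\le h_s+\delta\|v-h\|_\infty<v_s$. So $\dot v_s-\dot h_s\le-1/2$. The case $h_s-v_s=\|v-h\|_\infty>0$ is symmetric. □

**Proof of Theorem 4.1.** *Existence.* Multiply the right-hand side of (4.2) by $1+6n\rho$, which is a bounded, positive, affine function of $Z$. The permitted flows $Z$ form a face of the flow polytope. The new inclusion is therefore upper semicontinuous with compact convex values, and it has solutions as in Section 3. Changing time back gives solutions of (4.2).

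*Continuation payoffs.* Consider any solution of (4.2). At each time choose a best reply $\hat b$ to $x$. As in Lemma B.2, $\dot g$ is the derivative of $U(\cdot,\hat b)$ in the direction $\dot x$. Lemma A.2(b), applied at $(x,\hat b)$, gives
$$\|\dot g\|_1\le4\kappa N^2\le1/2 .$$
The vector $g(x)$ is the fixed point of $v\mapsto(\min_jf_{s,v}(x_s,j))_s$. By Lemma D.1, $u^2=g(x)$ for $t\ge2$.

From then on $b$ is a best reply, so (B.4) holds. Differentiating $U(x,y)$ as in (B.3), and using Lemma A.2(b), we obtain
$$\big\|\tfrac d{dt}U(x,y)\big\|_1\le\gamma(4\kappa N^2+3\rho Q)\le\gamma(\tfrac12+3n\rho)=\tfrac12 .$$
The vector $U(x,y)$ is the fixed point of $v\mapsto(f_{s,v}(x_s,y_s))_s$, and it is within 3 of $u^1$ at time 2. By Lemma D.1, $u^1=U(x,y)$ for $t\ge8$.

*Change of time.* For $t\ge8$, the strategies solve (3.1) in the time variable $\tau:=\int_8^t\gamma$. By the last inequality in (B.2),
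$$t-8=\int_0^\tau(1+6n\rho)\,d\tau'\le13N^2\tau+6N^2\log(3n/\lambda).$$
As $\kappa\le\kappa^*$, this implies $\kappa\tau\ge\kappa t/(13N^2)-1$. Theorem 3.1(i) and $c\le1$ give the stated bound on $w$, and hence on the errors in $u^1$ and $u^2$. For $t<8$, the bound exceeds $n$ and so holds trivially. □

## Appendix E. Proof of Theorem 5.1

**Lemma E.1.** *Fix a profile, lower $\lambda$ to $\lambda'$, and put $\Delta:=\log(\lambda/\lambda')$. Then each of $\bar U$, $\bar g$ and $\overline{\mathrm{Val}}$ changes by at most $n\Delta$, and $R$ increases by at most $9N^3\Delta$.*

**Proof.** Let $\partial$ denote differentiation with respect to $\log\lambda$. Then $\partial u=G\sigma$, with $\sigma=\lambda(r(x,y)-Pu)$ and $\|\sigma\|_\nu\le n$. This proves the claim for $\bar U$, uniformly over profiles. The claims for $\bar g=\min_y\bar U$ and $\overline{\mathrm{Val}}=\max_x\bar g$ follow.

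Also $\partial\nu=-\lambda\nu PG$. The entries of $\lambda\nu P$ lie in $[0,n]$, so $|\partial\nu_s|\le n\nu_s$.

Let $\xi$ attain $R$ at $\lambda'$. It is admissible throughout $[\lambda',\lambda]$. On this interval,
$$\partial\sum_s\nu_sf_{s,u}(\xi_s,y_s)=\sum_s(\partial\nu_s)f_{s,u}(\xi_s,y_s)+\lambda\nu\big(r(\xi,y)-P(\xi,y)u\big)+\delta\nu P(\xi,y)\,\partial u .$$
By Lemma A.2, the three terms are at most $4nN^2$, $2n$ and $3Nn$ in absolute value. Integrating proves the claim for $R$. □

**Proof of Theorem 5.1.** The constants implicit in $O(\cdot)$ depend only on the game.

Let $g^+_s:=\max_{x'}U_s(x',y)$. Since $g\le u\le g^+$, the Bellman equations for $g$ and $g^+$ show that the left-hand side of (5.2) is at most $g_s^+-g_s\le w$. By Theorem 3.1(ii), epoch $k$ has length $O(\log^2(3/\lambda_k))$.

At the end of epoch $k$, (5.2) and (2.1) give $w\le2n\lambda_k$ and $R\le n\lambda_k$. By (5.1), the recorded continuation payoffs are then within $O(\lambda_k^{1/M})$ of $\mathrm{Val}^*$.

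(i) If $t\in[t_k,t_{k+1})$, then $t=O(4^k)$, while the error in $\hat u(t)$ is $O(\exp(-2^k/M))$. This proves the claim.

(ii) Put $\Delta_k:=\log(\lambda_k/\lambda_{k+1})=O(\log(k+1)/k)$. By Lemma E.1 and (B.7), $L=O(\lambda_k+\Delta_k)$ at the start of epoch $k+1$. By Lemma B.3, this remains true throughout the epoch, and
$$\|u-\mathrm{Val}\|_1\le Q+(\overline{\mathrm{Val}}-\bar g)\le2L .$$
Since $\lambda_k^{1/M}=O(1/k)$, (5.1) gives
$$\|u(t)-\mathrm{Val}^*\|_\infty=O(\log(k+1)/k)\qquad\text{for }t\in[t_k,t_{k+1}).$$
For such $t$ we have $k\le t=O(k\log^4(k+2))$. Hence $\log(k+1)/k=O((\log t)^5/t)$ for $t\ge2$. □
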